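# Testing Small Contingency Tables and Counting Lattice Points in a Disc

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that counting the integer points in the disc $x^2+y^2\le tx$, for a rational $t$ written in binary, is #P-hard under zero-error randomized reductions. Under bounded-error randomized reductions, the same holds for the rational affine images of any fixed convex body that is semialgebraic over $\mathbf Q$ and is not a polytope. So, unless #P has polynomial time randomized algorithms, Barvinok's counting theorem characterizes the polytopes among these bodies. For $2\times3$ contingency tables written in binary, we show that the exact significance level of the Diaconis–Efron test is #P-hard under deterministic reductions. For such tables with total $N$, finding the exact Pearson, likelihood ratio or Fisher $p$-value to within $1/(10N)$ is #P-hard under zero-error randomized reductions.

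## 1 Introduction

Let $x$ be an $m\times n$ table of nonnegative integers with positive row sums $r_i$, positive column sums $c_j$ and total $N$. Write $I(r,c)$ for the set of all tables with these sums, and for $y\in I(r,c)$ put

$$\chi^2(y)=\sum_{i,j}\frac{(y_{ij}-e_{ij})^2}{e_{ij}},\qquad e_{ij}=\frac{r_ic_j}{N}.$$

We study two counting problems, both in fixed dimension.

1) Given $x$, find the number of $y\in I(r,c)$ with $\chi^2(y)\le\chi^2(x)$.

2) For a convex body $K$ fixed in advance, find the number of integer points in a given rational affine image of $K$.

The answer to (1), divided by $|I(r,c)|$, is the significance level in the *volume test* of Diaconis and Efron [5]. Estimating this ratio is the application that motivates the sampler of Dyer, Kannan and Mount [6], and polynomial time samplers have since been given for all margins [12]. It is shown in [6] that the denominator is #P-hard when $n$ is unbounded, and it is noted there that Barvinok's algorithm [2] computes it when $m,n$ are fixed. This leaves the numerator, which counts the integer points of a polytope that lie in an ellipsoid. Problem (2) asks whether Barvinok's theorem extends to any body with a curved boundary.

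We show that (1) is #P-complete already for $2\times3$ tables (Theorem 1).

Our main results concern (2). Under zero-error randomized reductions it is #P-hard for a disc, even if the only maps allowed are dilations about one boundary point. The same construction shows that solvability of $x^2+Dy^2=M$ in integers is NP-hard under such reductions (Theorem 2). It also shows that the three classical exact $p$-values of a $2\times 3$ table are #P-hard to find within $1/(10N)$ (Theorem 3).

By a different argument, (2) is #P-hard under bounded-error randomized reductions for every convex body with a plane section that has a computable, curved $C^4$ arc (Theorem 4). For bodies semialgebraic over $\mathbf Q$ this gives a dichotomy: polytopes are easy and all other bodies are hard (Theorem 5).

It was known that counting the points in four dimensional balls would allow one to factor; see De Loera's survey [4]. We know of no published NP-hardness result for counting in an ellipsoid of fixed dimension. The closest earlier work is that of Manders and Adleman [9], who proved that detecting an integer point on an arc of a parabola is NP-complete. Nguyen and Pak [11] used it to give evidence that the squares have no short generating function. Eisenbrand and Hähnle [7] proved that minimizing the count over translates of a polygon is NP-hard. For exact tests there are algorithms whose cost on tables of fixed shape is polynomial in $N$, rather than in $\log N$ [10, 16].

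The construction of [9] applies when a short arc can be cut off by straight lines, and we use it that way in Section 3. In problem (2) no cut is available, so the whole boundary must be controlled. Sections 4 and 6 give two ways of doing this.

All our results need binary input. They do not cover a disc centred at the origin, or the decision of a test at one fixed level such as 5%.

## 2 Preliminaries and Notation

All numbers are written in binary, and reductions may make several oracle calls. A randomized reduction is *zero-error* if it is always right and takes expected polynomial time. It is *bounded-error* if it takes polynomial time and is right with probability at least $3/4$.

Every reduction starts from positive integers $a_0,a_1,\ldots,a_k$ with $a_0<T=a_1+\cdots+a_k$. We let $Z$ denote the number of subsets $S\subseteq\{1,\ldots,k\}$ with $\sum_{j\in S}a_j=a_0$. Deciding whether $Z>0$ is NP-complete [8]. Computing $Z$ is #P-hard, since counting perfect matchings [15] reduces to it: give the edge $\{i,j\}$ the weight $B^i+B^j$ for a large base $B$, and take the target $\sum_iB^i$.

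**Lemma 1** *For each of the following properties, we can compute in polynomial time a list of integers $w_1,\ldots,w_l$ that has it.*

*(i) The whole list has sum zero, and exactly $2Z+2$ subsets of it have sum zero.*

*(ii) The equation $\sum_j\epsilon_jw_j=0$ has exactly $2Z$ solutions in $\{-1,1\}^l$.*

*(iii) The same equation has exactly $2Z+1$ solutions in $\{-1,0,1\}^l$.*

**Proof** For (i) take $a_1,\ldots,a_k,-a_0,a_0-T$. For (ii) take $a_1,\ldots,a_k,T-2a_0$.

For (iii), consider the following equations in unknowns from $\{-1,0,1\}$:

$$\sum_{j=1}^k a_j\epsilon_j-a_0\epsilon_0=0,\qquad 2\epsilon_j-\epsilon_j'-\epsilon_0=0\quad(j=1,\ldots,k).$$

If $\epsilon_0=0$, all the unknowns vanish. If $\epsilon_0=1$, each $\epsilon_j$ is 0 or 1 and determines $\epsilon_j'$, so there are $Z$ solutions. Changing signs gives $Z$ more. Each left side is at most $2T$ in absolute value. Multiplying the equations by successive powers of $2T+1$ and adding them therefore gives a single equivalent equation. □

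We only need tables with column sums $(2J,C,C)$ and row sums $(J+C,J+C)$, where $J\le C$. These are the arrays

$$\begin{pmatrix}J+u&(C-u+v)/2&(C-u-v)/2\\ J-u&(C+u-v)/2&(C+u+v)/2\end{pmatrix},$$

where $u,v$ are integers satisfying

$$|u|\le J,\qquad |u|+|v|\le C,\qquad u+v\equiv C\pmod 2.\tag{1}$$

We call this the table $(u,v)$. Its $j$th column has entries $c_j/2\pm d_j$, where $d=(u,\,(v-u)/2,\,-(v+u)/2)$. Hence

$$\chi^2=4\sum_j\frac{d_j^2}{c_j}=\frac2C\left(v^2+\Big(1+\frac CJ\Big)u^2\right).\tag{2}$$

## 3 Hardness of the volume test

The next lemma is the construction of Manders and Adleman [9], arranged so that it counts solutions and so that the least and greatest solutions are known.

**Lemma 2** *We can compute in polynomial time an even integer $b>0$ and odd integers $0<H_0<H$ such that the congruence*

$$u^2\equiv H^2\pmod b\tag{3}$$

*has exactly $2Z+2$ solutions in $[0,H]$, the least of which is $H_0$.*

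**Proof** Take the list of Lemma 1(i), and the least $h$ with $2^h>\sum_j|w_j|$. Let $P_0=3$. For $1\le j\le l$, let $P_j$ be the least power of the $j$th prime after 3 that exceeds $6l\,2^{h+2}$. Put $P=P_0P_1\cdots P_l$ and $\theta_0=P/3$.

For $j\ge1$, the congruence $\tau P/P_j\equiv2w_j\pmod{2^{h+1}}$ has two solutions $\tau$ in $[1,2^{h+2}]$. They differ by $2^{h+1}$, so one of them is prime to $P_j$. Use it to define $\theta_j=\tau P/P_j$. Then $\theta_j$ is even and $\sum_{j\ge1}\theta_j<P/6$. Put

$$H=\theta_0+\sum_{j\ge1}\theta_j,\qquad H_0=\theta_0-\sum_{j\ge1}\theta_j,\qquad b=2^{h+3}P.$$

Both $H$ and $H_0$ are odd, and $0<H_0<H<P/2$.

For each $j\ge0$ we have $H\equiv\theta_j\pmod{P_j}$, and this is a unit modulo the odd prime power $P_j$. So $u^2\equiv H^2\pmod P$ if and only if $u\equiv\sum_{j\ge0}\pm\theta_j\pmod P$ for a unique choice of signs. For $0\le u\le H$ this congruence must be an equality, and the sign of $\theta_0$ must be positive. Thus $u=H-2\sum_{j\in S}\theta_j$ for a unique $S\subseteq\{1,\ldots,l\}$.

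For such $u$ we have $H+u\equiv2\pmod4$. So $2^{h+3}$ divides $H^2-u^2$ exactly when $2^{h+1}$ divides $\sum_{j\in S}\theta_j$, that is, when $\sum_{j\in S}w_j=0$. The full set $S$ gives $u=H_0$. □

**Theorem 1** *Given a $2\times3$ table $x$, it is #P-complete, under deterministic polynomial time Turing reductions, to count the tables $y$ with the same margins and $\chi^2(y)\le\chi^2(x)$. Computing the exact significance level of the volume test is #P-hard under the same reductions.*

**Proof** The count is in #P, since $y$ can be guessed and checked. By [2] the count and the significance level determine each other in polynomial time.

For hardness, take $b,H_0,H$ from Lemma 2 and put

$$\kappa=1+2/b,\qquad W=8bH^4,\qquad D=2\kappa W,\qquad J=H,\qquad C=H(D-1).$$

Then $D$ is an even integer and $C$ is odd. By (2), $\chi^2$ is a positive multiple of $Q(u,v)=v^2+Du^2$. Let

$$\phi(u)=W+\kappa(H^2-u^2),\qquad Q_0=W^2+DH^2.$$

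Expanding $\phi(u)^2$ gives

$$Q(u,v)-Q_0=\big(v^2-\phi(u)^2\big)+\kappa^2(H^2-u^2)^2.\tag{4}$$

For $|u|\le H$ the last term lies in $[0,4H^4]$.

If $u+v$ is odd, then $|v|-\phi(u)$ is an even integer minus $2(H^2-u^2)/b$. Also $|u|+\phi(u)\le C$ for $|u|\le H$. So the pairs $(u,\pm\phi(u))$ with $|u|\le H$ are tables exactly when $u$ satisfies (3). Every other table has $\big||v|-\phi(u)\big|\ge2/b$, and therefore

$$|v^2-\phi(u)^2|\ge2W/b=16H^4.$$

Now make two calls, with the observed tables $(H,W)$ and $(H_0,\phi(H_0))$. The difference of the answers is the number of tables with

$$0<Q-Q_0\le\kappa^2(H^2-H_0^2)^2.$$

By (4), these are the tables $(u,\pm\phi(u))$ for which $u$ satisfies (3) and $H_0\le|u|<H$. There are $4(2Z+1)$ of them. □

**Remark** No smaller shape is hard. The $2\times2$ tables with given margins lie on a line, and those counted in problem (1) form an interval.

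## 4 Counting in a disc: reduction using Gaussian primes

In Section 3 the constraint $|u|\le J$ removed most of the ellipse. Here we use no constraint. Instead we arrange that the solutions are exactly the integer points on one circle.

**Theorem 2** *Under zero-error randomized reductions, the following problems are #P-hard.*

*(i) Given a rational $t>0$, count the integer solutions of $x^2+y^2\le tx$.*

*(ii) Given positive integers $D,M$, count the integer solutions of $x^2+Dy^2\le M$.*

*Under the same reductions, it is NP-hard to decide whether $x^2+Dy^2=M$ has an integer solution.*

Two ideas in the proof are old. Schinzel [13] used a rational centre to impose a congruence on the points of a circle. Encoding subset sums by random primes is the device behind a folklore proof, often attributed to Shor, that finding a divisor in a given interval is NP-hard.

We need a supply of primes.

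**Proposition 1** *There is an absolute constant $c_0$ with the following property. Let $q\ge4$ be a power of 2, let $a\in\mathbf Z[i]$ have odd norm, and let $X\ge q^{c_0}$. Then at least $X/(c_0q^4\log X)$ Gaussian primes $\pi$ satisfy $\pi\equiv a\pmod{q^2}$ and $|\pi|^2\le X$.*

**Proof** We apply the Chebotarev theorem of Thorner and Zaman [14, Theorem 1.4] to the ray class field of $\mathbf Q(i)$ modulo $q^2$. It gives absolute constants $c,c'>0$ such that, for $X\ge q^{c'}$, the number of prime ideals of norm at most $X$ in any one ray class is

$$\frac{\mathrm{Li}(X)-\theta\,\mathrm{Li}(X^\beta)}{g}\left(1+O\big(e^{-c\log X/\log q}+e^{-c\sqrt{\log X}}\big)\right).$$

Here $g\le q^4$ is the number of classes and $|\theta|\le1$. The term with $\theta$ occurs only if the $L$-function of a real character of the ray class group has an exceptional zero $\beta<1$.

By Hensel's lemma, a Gaussian integer congruent to 1 modulo 8 is a square modulo every power of 2. So these real characters have conductor dividing 8, and only finitely many arise as $q$ varies. Hence $\beta$ is bounded away from 1. Finally, each prime ideal in the class of $(a)$ has a generator congruent to $a$. □

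**Lemma 3** *Let $w_1,\ldots,w_l$ be integers. Let $Z_1$ and $Z_2$ be the numbers of solutions of $\sum_j\epsilon_jw_j=0$ in $\{-1,1\}^l$ and $\{-1,0,1\}^l$ respectively. In expected polynomial time we can find a power of two $q\ge8$ and an integer $M>1$ with $M\equiv1\pmod{q^2}$ such that, for $e=1,2$ and $D=q^4/4$:*

*(i) exactly $Z_e$ Gaussian integers $z\equiv1\pmod{q^2}$ have norm $M^e$;*

*(ii) the equation $v^2+Du^2=M^e$ has exactly $2Z_e$ integer solutions, all with $u$ even and $v$ odd.*

**Proof** Let $q$ be the least power of 2 above $4\sum_j|w_j|+l+8$. We find Gaussian integers

$$\pi_j\equiv1+iqw_j\pmod{q^2}\qquad(j=1,\ldots,l)$$

whose norms $p_j$ are distinct rational primes.

To do so, take $X=q^{c_1}$ for a large even constant $c_1$. Draw uniformly from the members of the residue class whose real and imaginary parts lie in $[-\sqrt X,\sqrt X]$. There are at most $9X/q^4$ of them. Accept if the norm is a prime [1] not used before. Of the primes in Proposition 1, at most $4\sqrt X$ have a composite norm and at most $8l$ have a norm already used. So each draw succeeds with probability $\Omega(1/\log q)$.

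Put $M=\prod_jp_j$. Each $p_j=\pi_j\bar\pi_j$ is 1 modulo $q^2$, and so is $M$. By unique factorization, each Gaussian integer of norm $M^e$ can be written in exactly one way as

$$z=\omega\prod_j\pi_j^{f_j}\bar\pi_j^{\,e-f_j},\qquad \omega\in\{\pm1,\pm i\},\quad0\le f_j\le e.$$

Multiplying out, we get

$$z\equiv\omega(1+iqs)\pmod{q^2},\qquad\text{where } s=\sum_j(2f_j-e)w_j.$$

We have $|s|<q/2$, and $s=0$ for exactly $Z_e$ choices of $f$. Thus $z\equiv1$ if and only if $\omega=1$ and $s=0$, which proves (i).

The solutions in (ii) correspond to those $z$ of the form $v+i(q^2/2)u$. If $\omega=\pm i$, the imaginary part of $z$ is odd. If $\omega=\pm1$, it is divisible by $q^2/2$ exactly when $s=0$. In that case $z\equiv\pm1\pmod{q^2}$, so $u$ is even and $v$ is odd. □

**Proof of Theorem 2** Apply Lemma 3 to the list of Lemma 1(iii), and put $t=2M/q^2$. The equation $x^2+y^2=tx$ is the same as

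$$(M-q^2x)^2+(q^2y)^2=M^2.$$

Since $M\equiv1\pmod{q^2}$, Lemma 3(i) shows that it has $2Z+1$ integer solutions. One of them is the origin.

An integer point strictly inside the disc has $1\le x\le t$, and so

$$t-\frac{x^2+y^2}{x}\ \ge\ \frac1{q^2x}\ \ge\ \frac1{2M}.$$

Hence the counts for $t$ and for $t-1/(2M)$ differ by exactly $2Z$. This proves (i).

Now apply Lemma 3 to the list of Lemma 1(ii). Then $x^2+Dy^2=M$ has exactly $4Z$ solutions. This proves the last assertion, and subtracting the counts for $M$ and $M-1$ proves (ii). □

## 5 The classical exact tests

The classical tests give a table $y\in I(r,c)$ probability proportional to $1/\prod_{i,j}y_{ij}!$. For a statistic $S$, the $p$-value of the observed table $x$ is $\Pr(S(y)\ge S(x))$. The Pearson, likelihood ratio and Fisher tests use respectively

$$S=\chi^2,\qquad S=2\sum_{i,j}y_{ij}\log(y_{ij}/e_{ij}),\qquad S=\sum_{i,j}\log y_{ij}!\,.$$

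**Theorem 3** *For each of these three tests, computing the $p$-value of a $2\times3$ table with total $N$ to within an additive error $1/(10N)$ is #P-hard under zero-error randomized reductions.*

**Proof** Take $D,M$ from Lemma 3, applied to the list of Lemma 1(iii), and let $Q=v^2+Du^2$. The equation $Q=M^2$ has $4Z+2$ solutions, all with $u+v$ odd. Two of them are $(0,\pm M)$.

Let $\Lambda$ be a large absolute integer constant, and put

$$J=4\Lambda M^6,\qquad C_\pm=J(D-1)\pm\frac J{2M^2}+1.$$

Both values of $C$ are odd. With either value we observe the table $(0,M)$. By (2), $\chi^2$ is a positive multiple of

$$Q_\pm=Q+\Big(\pm\frac1{2M^2}+\frac1J\Big)u^2.$$

The coefficient in brackets has the sign shown, and its absolute value lies between $1/(4M^2)$ and $1/M^2$. Since $u^2\le Q/D$ and $D\ge4$, the following hold for integer pairs.

* If $Q\le M^2-1$, then $Q_\pm\le M^2-1/2$.
* If $Q\ge M^2+1$, then $Q_\pm\ge M^2+1/2$.
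* If $Q=M^2$ and $u\ne0$, then $\pm(Q_\pm-M^2)\ge1/(4M^2)$.

The ellipse $E=\{Q_\pm\le2M^2\}$ lies inside the polygon given by the inequalities in (1). So, if $A_\pm$ is the number of tables with $Q_\pm<M^2$, then

$$A_--A_+=4Z,\qquad A_\pm\le9M^2.\tag{5}$$

We claim that, for all three statistics, these $A_\pm$ tables are exactly those with $S(y)<S(x)$. This is clear for $\chi^2$. The other two statistics are increasing affine functions of

$$R(u,v)=C\sum_j\big[f(c_j/2+d_j)+f(c_j/2-d_j)-2f(c_j/2)\big],$$

where $f(z)=z\log z$ or $f(z)=\log\Gamma(z+1)$. In both cases $f$ is convex and $f''(z)=1/z+O(1/z^2)$. On $E$ we have $d_j=O(M)$, while $c_j\ge J$. Taylor's theorem and (2) give

$$R=Q_\pm\,(1+O(M/J))\quad\text{on }E.$$

For large $\Lambda$ this implies $|R-Q_\pm|<1/(10M^2)$ on $E$. As $R$ is convex and $R(0,0)=0$, it also implies $R>3M^2/2$ outside $E$. Finally, $(0,M)$ and $(0,-M)$ have equal statistics by symmetry. Together with the three cases listed above, this proves the claim.

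By Stirling's formula, every table in $E$ has probability

$$\binom N{N/2}^{-1}\prod_j\binom{c_j}{c_j/2+d_j}=P_*\,(1+O(M^2/J)),\qquad P_*=\frac2{\pi C}\sqrt{\frac N{2J}}.$$

So the $p$-value $p$ satisfies $|(1-p)/P_*-A_\pm|<1/4$ for large $\Lambda$. We have $P_*\ge0.6/C$ and $N\ge2C$, so an error of $1/(10N)$ in $p$ changes $(1-p)/P_*$ by at most $1/12$. Since $P_*$ is easily computed to the required precision, rounding recovers $A_\pm$. Then (5) gives $Z$. □

## 6 Curved convex bodies

Fix a convex body $K\subset\mathbf R^d$, that is, a compact convex set with nonempty interior. The problem COUNT($K$) is the following: given an invertible rational affine map $\Phi$ of $\mathbf R^d$, count the $z\in\mathbf Z^d$ with $\Phi(z)\in K$.

We call $K$ *curved* if there are an injective rational affine map $\psi:\mathbf R^2\to\mathbf R^d$ and a $C^4$ function $g$, defined near 0, with the following properties.

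* Near the point $(0,g(0))$, the set $\psi^{-1}(K)$ coincides with $\{(s,t):t\ge g(s)\}$.
* $g''(0)>0$.
* The numbers $g(0),g'(0),g''(0),g'''(0)$ can be computed to $L$ binary places in time polynomial in $L$.

Nothing is assumed about the rest of the boundary.

**Theorem 4** *If $K$ is curved, then COUNT($K$) is #P-hard under bounded-error randomized reductions. Two oracle calls suffice to compute $Z$.*

Unique factorization is of no use for a general body. Instead we stretch $K$ until a short arc of its boundary follows the parabola of Lemma 2, and then translate it slightly. An affine map can match the parabola to third order. This allows a translation so small that the whole boundary sweeps out an area much less than 1. A random perturbation then keeps unwanted integer points out of the swept region.

**Lemma 4** *For each curved $K$ there is an integer $A\ge2$ with the following property. Given a rational $\eta\in(0,1)$, we can compute in polynomial time a rational affine parametrization $\psi_\eta$ of the plane $\psi(\mathbf R^2)$ such that $K_\eta=\psi_\eta^{-1}(K)$ satisfies:*

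*(i) every $(s,t)\in K_\eta$ has $|s|,|t|\le A$, $\ t\ge s^2-As^4-\eta$ and $t\ge s^2/A-\eta$;*

*(ii) every $(s,t)$ with $s^2+As^4+\eta\le t\le1/A$ lies in $K_\eta$.*

**Proof** First use the real coordinates

$$t_1=\frac{2\,(t-g(0)-g'(0)s)}{g''(0)},\qquad s_1=s+\frac\gamma2t_1,\qquad\text{where }\gamma=\frac{g'''(0)}{3g''(0)}.$$

Along the arc, both $t_1$ and $s_1^2$ equal $s^2+\gamma s^3+O(s^4)$. So near the origin the section is the region above a graph $t_1=s_1^2+O(s_1^4)$.

By convexity, this graph is the lower boundary of the section for $|s_1|\le s_0$, where $s_0>0$ is a small constant. Also by convexity, $t_1$ is at least a positive constant on the part of the section with $|s_1|\ge s_0$. The section is bounded. Hence (i) and (ii) hold in these coordinates with $\eta=0$ and some constant $A_0$.

Now replace the four real numbers by rational approximations, close enough that the coordinates change by at most $c\eta$ on a fixed large square. If the constant $c$ is small enough in terms of $A_0$, then (i) and (ii) hold in the new coordinates with any integer $A\ge2A_0$. □

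**The Reduction**

I. Take $b,H$ from Lemma 2, and put

$$Y=1000AH^2,\qquad V=Y^2,\qquad U=Y^6,\qquad\lambda_0=Y^{-7},\qquad\eta=Y^{-20}.$$

Compute $\psi_\eta$. Choose $j$ uniformly from $\{1,\ldots,Y^{14}\}$ and let $\lambda=\lambda_0(1+jY^{-14})$.

II. For $\sigma=\sigma_0=0$ and for $\sigma=\sigma_1=\lambda(H^2+1)$, count the pairs $(u,v)\in\mathbf Z^2$ for which the point

$$(s,t)=\left(\frac uU,\ \frac{(1-\lambda)y+\sigma}{U^2}\right),\qquad\text{where } y=H^2+bv,\tag{6}$$

lies in $K_\eta$. Call the two counts $N_0$ and $N_1$.

III. Output $(N_1-N_0)/4-1$.

Each count in step II is an instance of COUNT($K$). If $d>2$, we send the remaining unit vectors to fixed rational vectors that complete a basis. We take these so long that translating the plane by any nonzero integer combination of them moves it off $K$.

Say that $(u,v)$ *switches* if it is counted for exactly one value of $\sigma$. Call it *near* if $|u|\le V$ and $t\le1/A$ for both values of $\sigma$. A *stray* is a pair that switches and is not near. We prove in the next section (Lemma 5) that with probability at least $3/4$ there are no strays.

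**Proof of Theorem 4** It remains to show that the near pairs contribute exactly $4Z+4$ to $N_1-N_0$. By (6),

$$\Delta:=U^2(t-s^2)=(1-\lambda)(y-u^2)+\sigma-\lambda u^2.$$

By Lemma 4, a near pair is counted if $\Delta\ge e(u)$ and is not counted if $\Delta<-e(u)$, where

$$e(u)=Au^4/U^2+U^2\eta\ \le\ (Au^2+1)\,Y^{-8}.$$

Suppose first that $y\ne u^2$. Then $|(1-\lambda)(y-u^2)|\ge1/2$, while $\sigma+\lambda u^2+e(u)<1/4$. So the pair does not switch.

Now suppose that $y=u^2$. There is exactly one such pair for each solution $u$ of (3), and it is near whenever $|u|\le V$. By Lemma 2 we have $u\ne0$, so

$$e(u)\le2Au^2Y^{-8}\le\frac{\lambda u^2}{4H^2}.$$

For $\sigma=\sigma_0$ we have $\Delta=-\lambda u^2<-e(u)$, and the pair is not counted. For $\sigma=\sigma_1$ we have $\Delta=\lambda(H^2+1-u^2)$. If $|u|\le H$, then $\Delta\ge\lambda>e(u)$ and the pair is counted. If $|u|\ge H+1$, then $\Delta\le-\lambda u^2/(2H)<-e(u)$ and it is not.

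So the near pairs contribute the number of solutions of (3) in $[-H,H]$, which is $2(2Z+2)$. □

A set is *semialgebraic over $\mathbf Q$* if it is defined by a Boolean combination of polynomial inequalities with rational coefficients.

**Theorem 5** *Let $K$ be a fixed convex body that is semialgebraic over $\mathbf Q$. If $K$ is a polytope, then COUNT($K$) can be solved in polynomial time. Otherwise it is #P-hard under bounded-error randomized reductions.*

**Proof** We use two standard facts [3]. A semialgebraic function on $\mathbf R^d$ is smooth on finitely many connected open sets whose union is dense. A real number defined by a first order formula with rational coefficients is algebraic.

Suppose that $K$ is a polytope. Its vertices are algebraic. So, given $\Phi$, each facet gives a condition $\ell(z)\ge0$ whose coefficients can be taken to be algebraic integers in a fixed number field. The points to be counted lie in a box whose bounds have polynomial length.

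For integer $z$ in this box, every conjugate of $\ell(z)$ is at most exponential in a polynomial of the input length. A nonzero algebraic integer has norm at least 1 in absolute value. So either $\ell(z)=0$ or $|\ell(z)|\ge\zeta$, for a computable rational $\zeta>0$ of polynomial length. Choose a rational affine function $\ell'$ within $\zeta/3$ of $\ell$ on the box, and replace the condition by $\ell'(z)\ge-\zeta/2$. Together with the box, this gives a rational polytope with the same integer points. Barvinok's algorithm [2] counts them in polynomial time, since $d$ is fixed.

Now suppose that $K$ is not a polytope. Translate a rational interior point to the origin, and let $\rho$ be the gauge function of $K$. It is convex and semialgebraic. If its Hessian vanished on all the open sets where it is smooth, then $\rho$ would be the maximum of finitely many affine functions, and $K$ would be a polytope. So there are nonzero rational vectors $p,f$ such that $\rho$ is smooth near $p$ and $f^{\mathsf T}\nabla^2\rho(p)f>0$. Homogeneity gives $\nabla^2\rho(p)\,p=0$, so $p$ and $f$ are independent.

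Put $\psi(s,t)=sf-tp$ and $F=\rho\circ\psi$. By homogeneity $F$ is smooth near $(0,-1/\rho(p))$, and at that point

$$F=1,\qquad F_t=-\rho(p)<0,\qquad F_{st}=F_{tt}=0,\qquad F_{ss}>0.$$

By the implicit function theorem, $\{F\le1\}$ is locally $\{t\ge g(s)\}$, where $g$ is smooth and $g''(0)=F_{ss}/\rho(p)>0$. The value and the derivatives of $g$ at 0 are algebraic numbers, so they are computable in polynomial time. Thus $K$ is curved, and Theorem 4 applies. □

## 7 Bound on the probability of a stray point

We keep the notation of the reduction, and put $\delta=4\lambda_0H^2$. Then $\sigma_1\le\delta\le1$.

**Lemma 5** *The probability that there is a stray is less than $1/4$.*

**Proof** If $(u,v)$ switches, then an endpoint of the segment $K_\eta\cap\{s=u/U\}$ lies between its two positions. Let $G/U^2$ be the height of this endpoint. Then

$$G-\delta\le(1-\lambda)y\le G.\tag{7}$$

Suppose that the pair is a stray. If $|u|>V$, then Lemma 4(i) gives $G\ge u^2/A-1$. If $|u|\le V$, then the upper position has $t>1/A$, so $G\ge U^2/A-1$. In both cases

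$$\frac{\max(u^2,V^2)}{2A}\le G\le AU^2.\tag{8}$$

The endpoints do not depend on $\lambda$. There are at most two for each $u$, and $|u|\le AU$, so there are at most $6AU$ in all.

Fix an endpoint satisfying (8). Since $\lambda\le2\lambda_0$, an integer $y$ satisfying (7) lies in $[G-1,\,G(1+4\lambda_0)]$. There are at most $4\lambda_0G+2$ such integers. Each confines $\lambda$ to an interval of length $\delta/y\le2\delta/G$. The probability of such an interval is at most

$$\frac{2\delta}{\lambda_0G}+Y^{-14}\ \le\ \frac{9H^2}G.$$

So (7) holds for some $y$ with probability at most $36\lambda_0H^2+18H^2/G$.

We now sum over the endpoints, using (8) and $\sum_{u\in\mathbf Z}1/\max(u^2,V^2)\le5/V$. The probability of a stray is at most

$$216\,AH^2U\lambda_0+\frac{360\,AH^2}{V}=\frac{216\,AH^2}{Y}+\frac{360\,AH^2}{Y^2}<\frac14.$$

□

**Remark** We do not know how to remove the randomness from Theorems 2–5. Nor do we know whether the count for the centred disc $x^2+y^2\le M$ is hard. There the points on any one circle can be counted by factoring $M$, so the method of Section 4 does not apply.

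## References

[1] M. Agrawal, N. Kayal and N. Saxena, "PRIMES is in P", *Annals of Mathematics* 160, pp. 781–793, 2004.

[2] A. I. Barvinok, "A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed", *Mathematics of Operations Research* 19, pp. 769–779, 1994.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] J. A. De Loera, "The many aspects of counting lattice points in polytopes", *Mathematische Semesterberichte* 52, pp. 175–195, 2005.

[5] P. Diaconis and B. Efron, "Testing for independence in a two-way table: new interpretations of the chi-square statistic" (with discussion), *Annals of Statistics* 13, pp. 845–913, 1985.

[6] M. Dyer, R. Kannan and J. Mount, "Sampling contingency tables", manuscript, 1995; published in *Random Structures and Algorithms* 10, pp. 487–506, 1997.

[7] F. Eisenbrand and N. Hähnle, "Minimizing the number of lattice points in a translated polygon", arXiv:1207.0979, 2012.

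[8] R. M. Karp, "Reducibility among combinatorial problems", in *Complexity of Computer Computations*, Plenum, New York, pp. 85–103, 1972.

[9] K. L. Manders and L. Adleman, "NP-complete decision problems for binary quadratics", *Journal of Computer and System Sciences* 16, pp. 168–184, 1978.

[10] C. R. Mehta and N. R. Patel, "A network algorithm for performing Fisher's exact test in $r\times c$ contingency tables", *Journal of the American Statistical Association* 78, pp. 427–434, 1983.

[11] D. Nguyen and I. Pak, "Complexity of short generating functions", *Forum of Mathematics, Sigma* 6, 2018.

[12] OpenAI, "Exact uniform sampling of contingency tables with arbitrary margins", preprint, github.com/openai/math, 2026.

[13] A. Schinzel, "Sur l'existence d'un cercle passant par un nombre donné de points aux coordonnées entières", *L'Enseignement Mathématique* 4, pp. 71–72, 1958.

[14] J. Thorner and A. Zaman, "A unified and improved Chebotarev density theorem", *Algebra and Number Theory* 13, pp. 1039–1068, 2019.

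[15] L. G. Valiant, "The complexity of computing the permanent", *Theoretical Computer Science* 8, pp. 189–201, 1979.

[16] "Fast exact p-values for tests on counts", arXiv:2612.32871, 2026.
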